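# On invariant $\beta$-ensembles with $\beta\le 2$ as averages of ordinary unitary ensembles.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vivo and Majumdar obtained unitarily invariant matrices with a real Dyson index $\beta$ by inserting a multi-trace interaction in the density. We ask whether this interaction can be traded for randomness in the weight. For every size $N\ge2$ and every $\beta>-2/N$, we prove that the ensemble is an average of ordinary, determinantal unitary ensembles with non-atomic weight measures if and only if $\beta\le2$. The weights are not required to have densities. In the Gaussian case with $0<\beta<2$ the random weight is explicit: it is the spectral measure of an infinite tridiagonal matrix with independent entries. A variant gives a tridiagonal model for the attractive range $-2/N<\beta<0$. For $0<\beta<2$ we deduce that the Tracy–Widom law of index $\beta$ is the mean of a Fredholm determinant, built from a Schrödinger operator with white noise on the whole line.

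## 1 Introduction.

The most tractable random matrices are the unitary ensembles with a single-trace density $e^{-\mathrm{Tr}\,V(X)}$. Their eigenvalues have the law

$$\mathrm{UE}_N(\mu)=\frac{\Delta(\lambda)^2\,\mu(d\lambda_1)\cdots\mu(d\lambda_N)}{Z_N(\mu)},\qquad \Delta(\lambda)=\prod_{j<k}(\lambda_k-\lambda_j),\tag{1}$$

with $\mu=e^{-V}dx$, and all correlation functions are determinants. The same holds for any $\sigma$-finite measure $\mu$ with $0<Z_N(\mu)<\infty$. We call (1) the *ordinary* unitary ensemble with weight $\mu$, and we call $\mu$ *diffuse* if it has no atoms.

Vivo and Majumdar [1] changed the Dyson index while keeping the invariance. Their $\eta$-UE with Gaussian weight is the Hermitian ensemble with density proportional to

$$\frac{e^{-\frac12\mathrm{Tr}X^2}}{\mathcal V(X)^{\eta}},\qquad \mathcal V(X)=\det\big(\mathrm{Tr}X^{j+k}\big)_{j,k=0}^{N-1}=\Delta(\lambda)^2 .$$

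They solved the case $N=2$ and indicated the definition for general $N$. The eigenvalues follow the Gaussian $\beta$-ensemble

$$\mathrm G_{N,\beta}\propto|\Delta(\lambda)|^\beta\prod_i e^{-\lambda_i^2/2}\,d\lambda_i,\qquad \beta=2-2\eta>-2/N .\tag{2}$$

The interaction $\mathcal V^{-\eta}$ destroys the determinantal structure. Our question is whether randomizing the weight restores it: **is the $\eta$-UE an average of ordinary unitary ensembles?** The eigenvectors are Haar distributed on both sides, so this concerns only (1) and (2). Atoms must be excluded, since a weight with exactly $N$ atoms produces any prescribed configuration. The question leads to two tasks.

### 1.1 Tridiagonal models and random weights.

Dumitriu and Edelman [2] realized (2), for $\beta>0$, as the spectrum of a finite tridiagonal matrix. Allez, Bouchaud and Guionnet [3] gave an invariant diffusive model for $0\le\beta\le2$. Neither construction is determinantal.

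The closest earlier work concerns Gaussian multiplicative chaos [4], a random measure whose moments contain negative powers of $|\Delta|$. This suggests that a suitable weight exists. On the circle, Chhaibi and Najnudel [5] proved that the chaos has independent Verblunsky coefficients, and a circular analogue of our Theorems 1 and 2 should follow from their result. We have not found the determinantal consequence in the literature. Our proof, on the line, is algebraic and does not use chaos.

**Task 1.** *For $0<\beta<2$, find a random weight $\mu$ such that:*

- *$\mu$ is almost surely diffuse;*
- *the average of $\mathrm{UE}_N(\mu)$ is exactly $\mathrm G_{N,\beta}$;*
- *the orthogonal polynomials of $\mu$ have an explicit law.*

### 1.2 Tracy–Widom laws.

Fredholm determinant formulas for the limit law $F_\beta$ of the largest eigenvalue are classical for $\beta=1,2,4$ [6]. For general $\beta$, this law is described by a random operator or a diffusion [7], or by a partial differential equation [8]. We know of no extension of the Airy-kernel determinant to an interval of $\beta$.

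**Task 2.** *For $0<\beta<2$, write $F_\beta$ as the mean of a Fredholm determinant which becomes the Airy-kernel determinant at $\beta=2$.*

### 1.3 Plan of the paper.

Section 2 defines the model and states the results for finite $N$. Sections 3 and 4 carry out the two tasks. Section 5 treats general weight functions and shows that $\beta=2$ is the exact threshold. Section 6 summarizes the results. Two technical lemmas are proved in the Appendices.

## 2 Main idea and the model.

Consider the infinite tridiagonal matrix

$$J=\begin{pmatrix}a_1&b_1&&\\ b_1&a_2&b_2&\\ &b_2&a_3&\ddots\\ &&\ddots&\ddots\end{pmatrix},\qquad b_j>0 .$$

In our examples $b_j^2\sim j$ almost surely, so $J$ is essentially self-adjoint by Carleman's criterion. Let $\mu$ be its spectral measure at the first basis vector. The entries of $J$ are the recurrence coefficients of the orthonormal polynomials of $\mu$. The identities of Heine and Andréief [9] give, for $f$ bounded or polynomial,

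$$Z_N(\mu)=N!\prod_{j<N}b_j^{2(N-j)},\qquad \int\prod_{i=1}^N f(\lambda_i)\,d\,\mathrm{UE}_N(\mu)=\det\big(f(J)_{jk}\big)_{j,k=1}^N .\tag{3}$$

Write $\mathrm{Gam}(s)$ for the gamma law of shape $s$ and scale $1$, and $\mathcal N(0,v)$ for the normal law of variance $v$. Throughout, $N\ge2$.

**Theorem 1.** *Let $0<\eta<1$ and $\beta=2-2\eta$. Let the entries of $J$ be independent, with*

$$a_j\sim\mathcal N(0,\eta),\qquad b_j^2/\eta\sim\mathrm{Gam}\big(j/\eta-\min(j,N)\big).\tag{4}$$

*Then $\mu$ is almost surely diffuse and $\mathbb E\,\mathrm{UE}_N(\mu)=\mathrm G_{N,\beta}$. In particular, for bounded Borel $f$,*

$$\int\prod_{i=1}^N f(\lambda_i)\,d\mathrm G_{N,\beta}=\mathbb E\det\big(f(J)_{jk}\big)_{j,k=1}^N .\tag{5}$$

The proof passes through negative $\beta$, the regime of level attraction that [1] calls the Anti-$\eta$-UE. In that regime the eigenvalues are conditionally independent.

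**Theorem 2.** *Let $0<\kappa<1/N$. Let the entries of $J$ be independent, with*

$$a_j\sim\mathcal N(0,\kappa),\qquad b_j^2/\kappa\sim\mathrm{Gam}(j/\kappa-N).\tag{6}$$

*Then $\mu$ is almost surely diffuse and $\mathbb E\,\mu^{\otimes N}=\mathrm G_{N,-2\kappa}$.*

Formally, (6) is a rescaled Dumitriu–Edelman matrix of size $N\kappa$ and index $-2/\kappa$. This reading is legitimate for moments, which are polynomials in the size and the index. Multiplying by $\Delta^2$ then turns (6) into (4), because $Z_N(\mu)$ is a monomial in the $b_j$.

**Remark 1.** As $\eta\to0$, (4) tends to the Hermite recurrence $a_j=0$, $b_j^2=j$, and (5) becomes the usual GUE formula.

**Remark 2.** Read backwards, the top $N\times N$ block of (4) is $\sqrt\eta$ times a Dumitriu–Edelman matrix of index $\beta'$, where

$$\frac2{\beta'}=\frac2\beta-1 .\tag{7}$$

For the twin of the GOE found in [1], which has $\eta=1/2$, the $N$-th orthogonal polynomial of $\mu$ is therefore a rescaled GUE characteristic polynomial.

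## 3 First Task: Gaussian weight function.

The absence of atoms in both theorems is Lemma 3 of Appendix A. Here we prove the two identities.

### 3.1 Moments of traces.

For an integer $n\ge1$ and $\vartheta>0$, let $L_{n,\vartheta}(F)$ be the mean under $\mathrm G_{n,2\vartheta}$ of a polynomial $F$ in the power sums $p_k=\sum_i\lambda_i^k$. Set $p_0=n$. Integration by parts along $\sum_i\lambda_i^k\partial_{\lambda_i}$ gives, for $k\ge0$,

$$L_{n,\vartheta}(p_{k+1}F)=L_{n,\vartheta}\Big(\Big[\vartheta\sum_{r=0}^{k-1}p_rp_{k-1-r}+(1-\vartheta)k\,p_{k-1}\Big]F+\sum_{l\ge1}l\,p_{k+l-1}\frac{\partial F}{\partial p_l}\Big).\tag{8}$$

This recursion lowers the degree by two. Together with $L_{n,\vartheta}(1)=1$, it determines $L_{n,\vartheta}(F)$ and shows that it is a polynomial in $(n,\vartheta)$.

We use this polynomial to define $L_{n,\vartheta}$ for all real $n$ and $\vartheta$. It remains the unique normalized solution of (8). For integer $n\geq1$ it is the true mean throughout $\vartheta>-1/n$, since the integrals are analytic in $\mathrm{Re}\,\vartheta>-1/n$.

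The next lemma is a case of the known duality $\beta\leftrightarrow4/\beta$ [10,11].

**Lemma 1.** *Let $\kappa>0$ and $\tilde p_k=\kappa^{k/2-1}p_k$. Then $L_{N\kappa,-1/\kappa}\big(F(\tilde p)\big)=L_{N,-\kappa}\big(F(p)\big)$.*

*Proof.* Take $n=N\kappa$ and $\vartheta=-1/\kappa$ in (8), multiply by $\kappa^{(k-1)/2}$, and rewrite in the variables $\tilde p$. The coefficients $\vartheta$, $1-\vartheta$ and $1$ of the three terms become $-\kappa$, $1+\kappa$ and $1$. Also $\tilde p_0=N$. This is (8) for the parameters $(N,-\kappa)$, and uniqueness applies. ∎

### 3.2 The attractive range: proof of Theorem 2.

We use the following theorem of [2]. Take an $n\times n$ tridiagonal matrix with independent entries $a_j\sim\mathcal N(0,1)$ and $b_j^2\sim\mathrm{Gam}((n-j)\vartheta)$. Its spectral measure is $\sum_i\omega_i\delta_{\lambda_i}$, where $\lambda$ has law $\mathrm G_{n,2\vartheta}$ and $\omega$ is an independent Dirichlet$(\vartheta,\dots,\vartheta)$ vector.

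Fix integers $k_1,\dots,k_N\ge0$. The product $\prod_r(J^{k_r})_{11}$ is a polynomial in finitely many $a_j$ and $b_j^2$. For independent $a_j\sim\mathcal N(0,1)$ and $b_j^2\sim\mathrm{Gam}(s_j)$, its mean is therefore a polynomial $R(s_1,s_2,\dots)$.

Write $(x)_r=x(x+1)\cdots(x+r-1)$. When $\sum_i r_i=N$, we have $\mathbb E\prod_i\omega_i^{r_i}=\prod_i(\vartheta)_{r_i}/(n\vartheta)_N$. Moreover, $(\vartheta)_r$ counts the permutations of $r$ objects with weight $\vartheta$ per cycle. Hence, for all large integers $n$ and all $\vartheta>0$,

$$(n\vartheta)_N\;R\big((n-1)\vartheta,(n-2)\vartheta,\dots\big)=L_{n,\vartheta}\Big(\sum_{\tau\in S_N}\ \prod_{C\text{ cycle of }\tau}\vartheta\,p_{k(C)}\Big),\tag{9}$$

where $k(C)=\sum_{r\in C}k_r$. Both sides are polynomials in $(n,\vartheta)$, so (9) holds identically.

Put $n=N\kappa$ and $\vartheta=-1/\kappa$. The shapes become $j/\kappa-N>0$, and $(n\vartheta)_N=(-1)^NN!$. Multiply (9) by $\kappa^{(k_1+\dots+k_N)/2}$, which accounts for the scaling in (6). Since $\vartheta\kappa^{k/2}p_k=-\tilde p_k$, Lemma 1 gives

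$$\mathbb E\prod_{r=1}^N\int x^{k_r}\mu(dx)=\frac1{N!}\,L_{N,-\kappa}\Big(\sum_{\tau\in S_N}\mathrm{sgn}(\tau)\prod_Cp_{k(C)}\Big).$$

Now expand the power sums in $N$ variables. The term $\prod_r\lambda_{i_r}^{k_r}$ is multiplied by the sum of the signs of the permutations fixing $(i_1,\dots,i_N)$. That sum is $1$ if the indices are distinct and $0$ otherwise. The right side is therefore $\int\prod_r\lambda_r^{k_r}\,d\mathrm G_{N,-2\kappa}$.

Thus $\mathbb E\,\mu^{\otimes N}$ and $\mathrm G_{N,-2\kappa}$ have the same moments. The latter has exponential moments, so the two measures coincide. ∎

### 3.3 The repulsive range: proof of Theorem 1.

Suppose first that $\eta<1/N$. Take (6) with $\kappa=\eta$ and bias its law by $Z_N(\mu)$. By (3), the entries stay independent and the $j$-th shape increases by $\max(N-j,0)$. The biased law is thus (4). Under it, the mean of $\mathrm{UE}_N(\mu)$ is proportional to $\Delta^2\,\mathrm G_{N,-2\eta}$ by Theorem 2. Hence it equals $\mathrm G_{N,2-2\eta}$.

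To reach all $0<\eta<1$, let $f$ be a polynomial. The determinant in (5) is a polynomial in finitely many entries of $J$. It is even in each $b_j$, because conjugating $J$ by a diagonal matrix of signs leaves it unchanged. Under (4),

$$\mathbb E\,a_j^{2r}=(2r-1)!!\,\eta^r,\qquad \mathbb E\,b_j^{2r}=\prod_{l=0}^{r-1}\big(j-\eta\min(j,N)+l\eta\big).$$

So the right side of (5) is a polynomial in $\eta$. By Section 3.1, so is the left side. They agree on $(0,1/N)$, hence on $(0,1)$.

The products $\prod_if(\lambda_i)$ span the symmetric polynomials. The symmetric measures $\mathbb E\,\mathrm{UE}_N(\mu)$ and $\mathrm G_{N,\beta}$ therefore have equal moments, and they coincide as before. ∎

**Example.** For $N=2$ and $f(x)=x^2$, the determinant is $(a_1a_2-b_1^2)^2+a_1^2b_2^2+b_1^2b_2^2$. With $\theta=1-\eta$, its mean is $\eta^2+\theta+2\eta\theta+2\theta^2=1+\theta+\theta^2$. This is the mean of $(\det X)^2$ in the $2\times2$ model of [1].

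## 4 Second Task: the soft edge.

Put $\theta=\beta/2$. Ramírez, Rider and Virág [7] proved the following for every $\beta>0$. Under $\mathrm G_{N,\beta}$, the smallest of the points $N^{2/3}(2-\lambda_i/\sqrt{\theta N})$ converge jointly in law to the eigenvalues $\Lambda_0<\Lambda_1<\cdots$ of

$$-\frac{d^2}{dt^2}+t+\frac2{\sqrt\beta}B'(t)\quad\text{on }(0,\infty),\qquad u(0)=0,\tag{10}$$

where $B$ is a Brownian motion. By definition, $F_\beta(s)=\mathbb P(\Lambda_0\ge-s)$. The operator (10) is self-adjoint with discrete spectrum [12].

Now let $0<\beta<2$ and let $B$ be two-sided. On the whole line, define

$$H=-\frac{d^2}{dt^2}+U(t)+\sigma B'(t),\qquad \sigma^2=\frac4\beta-2,\qquad U(t)=\begin{cases}t,&t\ge0,\\ 2t/\beta,&t<0.\end{cases}\tag{11}$$

Precisely, put $Q(t)=\int_0^tU+\sigma B(t)$ and $v=u'-Qu$. Then $Hu=-v'-Qu'$ on the maximal domain in $L^2(\mathbb R)$. Weyl's theory applies to such operators [13], and white noise in a constant field was studied in [14]. Let $\chi$ be multiplication by the indicator of $t>0$.

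**Theorem 3.** *Let $0<\beta<2$. Then $H$ is almost surely self-adjoint. For every Borel $g:\mathbb R\to[0,1]$ vanishing near $+\infty$, the operator $\chi g(H)\chi$ is almost surely trace class, and*

$$\mathbb E\prod_{k\ge0}\big(1-g(\Lambda_k)\big)=\mathbb E\det\big(1-\chi g(H)\chi\big).\tag{12}$$

*In particular,*

$$F_\beta(s)=\mathbb E\det\big(1-\chi\,\mathbf 1_{(-\infty,-s)}(H)\,\chi\big).\tag{13}$$

At $\beta=2$ the noise in (11) disappears. The generalized eigenfunctions are then $\mathrm{Ai}(t-x)$, and (13) is the formula of Tracy and Widom.

### 4.1 Weyl functions and the kernel.

Take $J$ from (4), and set

$$h=N^{-1/3},\qquad H_N=h^{-2}\big(2-J/\sqrt{\theta N}\big).$$

Relabel row $j$ as $k=N+1-j$, place it at $t=kh$, and give it mass $h$. The first $N$ rows are exactly those with $t>0$. With $\gamma_k=b_{N-k}/\sqrt{\theta N}$, define the data of a sequence $u$ at the origin by

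$$u(0)=u_0,\qquad v(0)=\gamma_0(u_1-u_0)/h .$$

The rest of this subsection applies to both $H_N$ and $H$. For $\mathrm{Im}\,z>0$, let $u^\pm$ be the solutions at energy $z$ that are square integrable on the right and on the left. For $H_N$, the condition on the right is the equation in the first row of $J$. Normalize their data to $(1,\pm m_\pm(z))$. The Weyl functions $m_\pm$ map the upper half-plane into itself. We write $m^N_\pm$ for those of $H_N$. Appendix B proves the following.

**Lemma 2.** *Almost surely $H$ is in the limit point case at both ends, so it is self-adjoint. The operators can be coupled so that, almost surely, $m_\pm^N\to m_\pm$ on the upper half-plane.*

The poles of $m_+^N$ are the rescaled eigenvalues of the top block of $J$, which has index $\beta'$ by Remark 2. By (7), $\sigma^2=4/\beta'$. So $m_+$ is meromorphic, and its poles are the eigenvalues of (10) with index $\beta'$.

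In both cases we may write $m_+(x)=\tan\varphi(x)$ on the real line, with $\varphi$ real analytic. Let $u_x$ be the solution with data $(\cos\varphi(x),\sin\varphi(x))$. Green's identity gives

$$K(x,y):=\langle\chi u_x,\chi u_y\rangle=\frac{\sin(\varphi(x)-\varphi(y))}{x-y}.\tag{14}$$

Let $\nu$ be the measure in the Herglotz representation of

$$\frac{m_+m_--1}{m_++m_-}=m_+-\frac{1+m_+^2}{m_++m_-}.\tag{15}$$

For $t\le t'$, the Green function is $-u^-(t)u^+(t')/(m_++m_-)$. Away from the poles of $m_+$, it differs from $-u^+(t)u^+(t')/(m_++m_-)$ by a function that is analytic across the real axis and real on it. Stone's formula and (15) then give

$$g(H)(t,t')=\int g(x)\,u_x(t)u_x(t')\,\nu(dx).$$

Near a pole, the same argument applies with $-1/m_\pm$ in place of $m_\pm$, a substitution that leaves (15) unchanged.

Thus $K$ is the kernel of the projection $\chi$ in the spectral representation $L^2(\nu)$, and it defines a determinantal point process. For $0\le g\le1$ of bounded support, the identity $\det(1-AA^*)=\det(1-A^*A)$ yields

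$$\det\big(1-\chi g(H)\chi\big)=\sum_{r\ge0}\frac{(-1)^r}{r!}\int\det\big(K(x_i,x_j)\big)_{i,j=1}^r\prod_{i=1}^r g(x_i)\,\nu(dx_i).\tag{16}$$

### 4.2 Passage to the limit: proof of Theorem 3.

Work in the coupling of Lemma 2. Pointwise convergence of Herglotz functions implies vague convergence of their measures. Hence $\nu_N\to\nu$ vaguely, and the measure of $m_+^N$ converges vaguely to that of $m_+$.

To control $K_N$ we must exclude extra poles with vanishing residues. Let $I$ be a bounded open interval whose endpoints are almost surely not poles of $m_+$. Let $\ell_N$ and $\ell$ count the poles of $m_+^N$ and $m_+$ in $I$. Vague convergence gives $\liminf\ell_N\ge\ell$ almost surely. The theorem of [7] with index $\beta'$ gives $\ell_N\to\ell$ in law. So $e^{-\ell}-e^{-\ell_N}$ has mean tending to zero and negative part tending to zero. It follows that $\mathbb P(\ell_N=\ell)\to1$.

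Pass to a subsequence along which, almost surely, $\ell_N=\ell$ eventually for each interval of a sequence exhausting $\mathbb R$. The poles and residues in $I$ then converge one by one. What remains of $m_+^N$ after removing these poles is a Herglotz function with no mass in $I$, so it converges locally uniformly across $I$.

Consequently, in a complex neighbourhood of each real point, either $m_+^N$ or $1/m_+^N$ converges uniformly. Therefore $\varphi_N\to\varphi$ in $C^1_{\rm loc}$, modulo $\pi$, and $K_N\to K$ locally uniformly.

Let $g:\mathbb R\to[0,1]$ be continuous with compact support. Each term of (16) converges, and Hadamard's inequality dominates the series. The determinants lie in $[0,1]$, so their means converge too. By (5),

$$\mathbb E\det\big(1-\chi g(H_N)\chi\big)=\int\prod_i\Big(1-g\big(N^{2/3}(2-\lambda_i/\sqrt{\theta N})\big)\Big)\,d\mathrm G_{N,\beta}.$$

By [7] with index $\beta$, the right side tends to the left side of (12). This proves (12) for such $g$.

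These test functions determine the law of a point process. So $\{\Lambda_k\}$ has the law of the determinantal process $(K,\nu)$, averaged over $B$, and (12) holds for all Borel $g$ of bounded support.

Finally, the process has finitely many points in each half-line $(-\infty,c]$. A determinantal process with Hermitian kernel has almost surely infinitely many points in any set of infinite mean count. Hence $\mathrm{Tr}\,\chi\mathbf 1_{(-\infty,c]}(H)\chi<\infty$ almost surely. For general $g$, the truncations $g\mathbf 1_{[-n,\infty)}$ thus give convergence in trace norm, and (12) follows. ∎

## 5 Generalizations.

### 5.1 Other weight functions and the full range of $\eta$.

We can now answer the question of the Introduction for an arbitrary weight function.

**Theorem 4.** *Let $N\ge2$ and $\beta>-2/N$. Let $w\ge0$ be locally integrable, and suppose that $|\Delta|^\beta\prod_iw(\lambda_i)\,d\lambda_i$ has finite nonzero mass. Once normalized, this measure is an average of ensembles $\mathrm{UE}_N(\mu)$ with diffuse $\mu$ if and only if $\beta\le2$.*

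*Proof.* A diffuse $\mu$ gives the set $\{\Delta=0\}$ no $\mu^{\otimes N}$-mass. A representation therefore exists exactly when some measure $\Pi$ on diffuse weights satisfies

$$\int\mu^{\otimes N}\,\Pi(d\mu)=|\Delta|^{\beta-2}\prod_iw(\lambda_i)\,d\lambda_i .\tag{17}$$

The averaging law is then proportional to $Z_N(\mu)\,\Pi(d\mu)$.

The case $\beta=2$ is trivial. For $0<\beta<2$, Theorem 1 gives (17) for the Gaussian weight. Replacing $\mu$ by $we^{x^2/2}\mu$ gives it for $w$.

For $\beta\le0$, integrate over the coefficients of a complex polynomial $q$ of degree less than $N$:

$$\Delta(\lambda)^{-2}=\pi^{-N}\int_{\mathbb C^N}\prod_ie^{-|q(\lambda_i)|^2}\,dq .$$

For $\beta=0$, the weights $e^{-|q|^2}w\,dx$ give (17). For $\beta<0$, use the weights $e^{-|q|^2}we^{x^2/2}\mu$, with $\mu$ from Theorem 2 and $\kappa=-\beta/2$.

Conversely, suppose that (17) holds with $\beta>2$. Choose $N$ distinct Lebesgue points of $w$ at which $w>0$. Let $I_1,\dots,I_N$ be the intervals of length $\epsilon$ centred there. Integrate the inequality

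$$\prod_i\mu(I_i)\le\frac1N\sum_i\mu(I_i)^N$$

against $\Pi$. By (17), the left side becomes at least $c\,\epsilon^N$ with $c>0$. The right side becomes $O\big(\epsilon^{N+(\beta-2)N(N-1)/2}\big)$. This is impossible as $\epsilon\to0$. ∎

### 5.2 Weights with a density.

We have not shown that the weights can be taken of the form $e^{-V}dx$ for every $\beta<2$. We expect those of Theorem 1 to be singular, as happens for the closely related infinite Dumitriu–Edelman matrices [15]. Whether another averaging law, carried by weights with densities, always exists is left open.

## 6 Conclusions.

The table collects the results for size $N\ge2$.

| Range | Average of ordinary ensembles with diffuse weights | Model for the Gaussian weight |
|---|---|---|
| $\beta>2$ | no | none of this kind |
| $\beta=2$ | yes | Hermite polynomials |
| $0<\beta<2$ | yes | $\mathrm{UE}_N(\mu)$, with $\mu$ from (4) |
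| $\beta=0$ | yes | independent normal variables |
| $-2/N<\beta<0$ | yes | $N$ independent draws from $\mu$, with $\mu$ from (6) |

1. The multi-trace interaction of [1] can be replaced by a random diffuse weight exactly when it does not strengthen the level repulsion.
2. For the Gaussian weight and $0<\beta<2$, the random orthogonal polynomials have independent normal and gamma recurrence coefficients.
3. For $0<\beta<2$ the structure survives at the soft edge. The limiting point process is an average of determinantal processes with kernel (14), and $F_\beta$ is given by (13).

## Appendix A. Absence of atoms.

The method is the Prüfer analysis of [16], applied to infinite Dumitriu–Edelman matrices in [15].

**Lemma 3.** *Let $0<\eta<1$. Suppose that the entries of $J$ are independent, that $a_j\sim\mathcal N(0,\eta)$ and $b_j>0$, and that $b_j^2/\eta\sim\mathrm{Gam}(j/\eta-N)$ for $j\ge N$. Then $\mu$ is almost surely diffuse.*

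*Proof.* Fix $x\in\mathbb R$ and consider real solutions of

$$b_{j-1}u_{j-1}+a_ju_j+b_ju_{j+1}=xu_j,\qquad j\ge2 .\tag{A.1}$$

The numbers $D_n=b_1\cdots b_nu_{n+1}$ satisfy $D_{n+1}=(x-a_{n+1})D_n-b_n^2D_{n-1}$. Start from $(D_0,D_1)=(1,0)$ or $(0,1)$.

For large $n$, put $c_n=\mathbb E\,b_n^2=n-\eta N$, so that $\mathrm{Var}\,b_n^2=\eta c_n$. Define

$$r_n=\frac x2+i\sqrt{c_n-\frac{x^2}4},\qquad Y_n=D_n-\bar r_nD_{n-1}=|Y_n|e^{i\phi_n}\ne0 .$$

The recurrence becomes

$$Y_{n+1}=r_nY_n-a_{n+1}D_n-(b_n^2-c_n)D_{n-1}+(\bar r_n-\bar r_{n+1})D_n=:r_nY_n(1+\varepsilon_n).$$

Up to errors $O(n^{-1/2})$, the ratios $D_n/|Y_n|$ and $\sqrt{c_n}\,D_{n-1}/|Y_n|$ equal $\cos\phi_n$ and $\sin\phi_n$. Let $\mathbb E_n$ average over $(a_{n+1},b_n)$, which is independent of $Y_n$. Then

$$\mathbb E_n\varepsilon_n=\frac{e^{-i\phi_n}\cos\phi_n}{2n}+O(n^{-3/2}),\qquad \mathbb E_n\varepsilon_n^2=-\frac{\eta\,e^{-2i\phi_n}}{n}+O(n^{-3/2}),$$

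and $\mathbb E_n|\varepsilon_n|^k=O(n^{-k/2})$ for each $k$, with deterministic constants. In particular $\sum|\varepsilon_n|^3<\infty$ almost surely.

Expanding the logarithm, $\log|1+\varepsilon_n|$ is the sum of a summable term, a martingale increment of variance $O(1/n)$, and

$$\frac{1+(1+2\eta)\cos2\phi_n}{4n}.$$

The martingale is almost surely $o(\log n)$. Since $\phi_{n+1}-\phi_n\to\pi/2$ modulo $2\pi$, consecutive cosines cancel asymptotically, and they also contribute $o(\log n)$.

Similarly, $\log(b_j^2/c_j)$ has mean $-\eta/(2j)+O(j^{-2})$ and variance $O(1/j)$. Hence, almost surely,

$$|Y_n|^2=n^{1/2+o(1)}\prod_{N\le j<n}c_j,\qquad \prod_{j<n}b_j^2=n^{-\eta/2+o(1)}\prod_{N\le j<n}c_j .$$

As $D_{n-1}^2=O(|Y_n|^2/n)$, both basic solutions obey $u_n^2\le n^{(\eta-1)/2+o(1)}$, and so all solutions do.

Two independent solutions have a constant nonzero Wronskian $b_n(u_n\tilde u_{n+1}-u_{n+1}\tilde u_n)$. Every nonzero solution therefore satisfies

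$$u_n^2+u_{n+1}^2\ge n^{-(1+\eta)/2-o(1)},$$

which is not summable because $\eta<1$.

Let $S$ be the set of $x$ for which (A.1) has a nonzero square-summable solution. By Fubini's theorem, $S$ is almost surely Lebesgue-null. It does not depend on $a_1$, and it contains every atom of $\mu$. The spectral averaging formula [17] states that $\int\mu(\cdot)\,da_1$ is Lebesgue measure. Since $a_1$ has a density, $\mu(S)=0$ almost surely. ∎

## Appendix B. Proof of Lemma 2.

*Limit point property.* Let $u$ be a real solution of $Hu=0$. Let $\xi$ be a translate of a fixed smooth cutoff, equal to $1$ on $[n,n+1]$ and supported in $I_n=[n-1,n+2]$. Testing the equation against $\xi^2u$ gives

$$\int u'(\xi^2u)'+\int U\xi^2u^2=\sigma\int\big(B-B(n)\big)(\xi^2u^2)' .$$

Almost surely, the squared oscillation of $B$ on $I_n$ is $O(1+|n|)$. By Cauchy–Schwarz, $\int_n^{n+1}u'^2\le C(1+|n|)\int_{I_n}u^2$, with a random constant $C$.

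For two solutions $u,\tilde u$ with Wronskian $1$, it follows that

$$1\le C'\sqrt{1+|n|}\int_{I_n}(u^2+\tilde u^2).$$

Summing over $n$ shows that they cannot both be square integrable at either end.

*Convergence of the coefficients.* Put $\gamma_N=0$ and $d_k=\gamma_k(u_{k+1}-u_k)/h$. Then

$$(H_Nu)_k=-\frac{d_k-d_{k-1}}h+q_ku_k,\qquad q_k=h^{-2}\Big(2-\gamma_k-\gamma_{k-1}-\frac{a_{N+1-k}}{\sqrt{\theta N}}\Big).$$

Uniformly for bounded $kh$, (4) gives

$$\mathbb E\gamma_k=1-\tfrac12h^2U(kh)+O(h^3),\qquad \mathrm{Var}\,\gamma_k\sim\frac{\eta h^3}{4\theta},\qquad \mathbb E|\gamma_k-1|^4=O(h^6).$$

In particular $h^{-1}\max|\gamma_k-1|\to0$ in probability on bounded intervals.

Define $Q_0=0$ and $Q_k-Q_{k-1}=hq_k$. Up to the negligible term $h^{-1}(\gamma_k-\gamma_0)$, this is a walk with independent increments. They have mean $hU(kh)+O(h^2)$, variance asymptotic to $2\eta h/\theta=\sigma^2h$, and fourth moment $O(h^2)$. By the invariance principle and Skorokhod's representation, we may assume that almost surely $Q_{\lfloor t/h\rfloor}\to Q(t)$ and $\gamma_{\lfloor t/h\rfloor}\to1$, locally uniformly in $t$.

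*Convergence of the Weyl functions.* With $v_k=d_k-Q_ku_k$, the equation $H_Nu=zu$ reads

$$u_{k+1}-u_k=\frac h{\gamma_k}(v_k+Q_ku_k),\qquad v_{k+1}-v_k=-Q_k(u_{k+1}-u_k)-hz\,u_{k+1}.$$

This is a one-step scheme for the system $u'=v+Qu$, $v'=-Qu'-zu$, with locally uniformly convergent coefficients. By Gronwall's inequality, the transfer matrices from $0$ to $\pm T$ converge for every $T$ and $z$.

For $\mathrm{Im}\,z>0$, the Weyl discs of $H_N$ at $\pm T$ contain $m_\pm^N(z)$, and they converge to the Weyl discs of $H$. By the limit point property, the latter shrink to $m_\pm(z)$ as $T\to\infty$. ∎
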